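\documentclass[11pt]{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\e}{\varepsilon}

\title{Ebert's Asymmetric Hat Game with Many Players and One Likely Color}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\begin{abstract}
In Ebert's Hat Game each of $N$ players sees the hats of the others and then guesses his or her own color or passes. The team needs a correct guess and no wrong one. We consider independent hats with a common, known distribution. For three players and three colors, van Uem showed that three strategies suffice for all distributions, and that the optimal probability is $1-\e+\e^2+O(\e^3)$ when the most likely color has probability $1-\e$. We show how far these results extend. For every fixed $N\ge3$ and any number of colors we find the optimal probability up to $O(\e^4)$. The coefficient of $\e^3$ is an explicit piecewise linear function of $r/\e^2$, where $r$ is the total probability outside the two most likely colors. Its shape is governed by $N$ modulo 6. We also prove that no bounded list of strategies solves the three color game: for every $n$ there are infinitely many $N$ for which at least $n$ strategies are needed.
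\end{abstract}
\maketitle

\section{Introduction}
The game in this paper comes from Ebert's thesis~\cite{TE}. Each of $N$ distinguishable players receives a hat. The colors are independent and have the same distribution, which the players know. After looking at the other hats, all players at the same moment either name a color or pass. They win if somebody names the color of his or her own hat and nobody names a wrong color.

For two equally likely colors and $2^e-1$ players, Hamming codes are optimal~\cite{EMV}. Lenstra and Seroussi~\cite{HL} describe strategies for any number of colors as strong coverings. Tantipongpipat~\cite{TA} solves the symmetric game for three players and any number of colors. Van Uem solves the asymmetric two color game for three and four players~\cite{TU4} and for five players~\cite{TU5}.

Our starting point is van Uem's computer assisted solution~\cite{TU} for three players and three colors with probabilities $p\ge q\ge r$. The distributions fall into three regions A, B and C, each with its own optimal polynomial. Near $p=1$, regions A and B are separated by the curve $r=(1-p)^2/(2p)$, and with $\e=1-p$ the optimal probability is $1-\e+\e^2+O(\e^3)$ on both sides. We know of no comparable result for four or more players with three or more unequal colors.

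We prove two theorems. Theorem~\ref{main} gives the optimal probability up to $O(\e^4)$ as $\e\to0$, for every fixed $N\ge3$ and any number of colors. It begins with $1-\e+\lfloor\frac{N-1}2\rfloor\e^2$, whatever the distribution of the unlikely colors. This independence always ends at the third term. There, van Uem's curve is replaced by one, two or three of the parabolas $r=\e^2/i$ with $1\le i\le6$. Theorem~\ref{regions} shows that the number of regions of the three color game is unbounded along a sequence of values $N=2^e-1$. Its proof uses Keevash's theorem on Steiner systems~\cite{PK}. It gives no growth rate and does not treat other $N$.

Section 2 recalls adequate sets. Section 3 contains the expansion, and section 4 the lower bound on the number of regions.

\section{Adequate sets}
The players are $1,\dots,N$. The colors $0,1,2,\dots$ are finite in number, at least two, and have probabilities $p_0\ge p_1\ge\dots>0$. We put
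\[
p=p_0,\qquad q=p_1,\qquad r=1-p-q,\qquad \e=1-p .
\]
A \emph{configuration} assigns a color to each player. Its \emph{support} is the set of players whose color is not 0. We write small sets of players as words, so $1uv=\{1,u,v\}$.

\begin{definition}
Let $A$ be a set of configurations. We call its elements \emph{bad} and all other configurations \emph{good}. Player $v$ \emph{saves} a good configuration if every change of the color of $v$ makes it bad. The set $A$ is \emph{adequate} if every good configuration is saved by some player. The probability of $A$ is written $\varphi(A)$.
\end{definition}

These are the adequate sets of~\cite{TU} and the strong coverings of~\cite{HL}. The next lemma is from those papers.

\begin{lemma}\label{adequate}
The optimal winning probability is $\Psi=1-\min\varphi(A)$, where $A$ runs over the adequate sets.
\end{lemma}
\begin{proof}
The losing configurations of a strategy form an adequate set, since a player who guesses correctly in a winning configuration saves it. Conversely, given $A$, let a player guess a color when it is the only one that completes the observed hats to a good configuration, and pass otherwise. This wins on every good configuration.
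\end{proof}

We call $A$ \emph{optimal} if it attains the minimum.

\section{Asymmetric Hat Game with $N$ players and one likely color}
In this section $N\ge3$ is fixed, and constants in $O(\cdot)$ depend on $N$ only. Put
\[
\rho=\frac r{\e^2},\qquad m=\Big\lfloor\frac N2\Big\rfloor,\qquad
\tau=\Big\lceil\frac N3\Big\lfloor\frac{N-1}2\Big\rfloor\Big\rceil .
\]
Let $S_N$ consist of $(0,0)$ and the pairs in the following table, and define
\[
\sigma_N(\rho)=\max_{(j,s)\in S_N}(s-j\rho).
\]
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|l|c|}
\hline
$N\bmod6$&Pairs $(j,s)$&Corners of $\sigma_N$ for $N\ge11$\\
\hline
$1,3$&$(N-1,\frac{N-1}2)$&$\frac12$\\
\hline
$5$&$(1,1),\ (N-4,\frac{N-3}2),\ (N-1,\frac{N-1}2)$&$1,\ \frac12,\ \frac13$\\
\hline
$0$&$(4,1),\ (N-2,\frac N6)$&$\frac14,\ \frac16$\\
\hline
$2$&$(4,1),\ (N-4,\frac{N-2}6)$&$\frac14,\ \frac16$\\
\hline
$4$&$(1,1)$; if $N\ge10$ also $(6,2),\ (N-4,\frac{N+2}6)$&$1,\ \frac15,\ \frac16$\\
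\hline
\end{tabular}
\end{center}
Every pair has $s\le j$, so $\sigma_N(\rho)=0$ for $\rho\ge1$.

\subsection{Schemes}
Let $G$ be a graph on the players in which each of $2,\dots,N$ lies on an edge. Then $G$ has at least $m$ edges. Suppose it has exactly $m$. For odd $N$ it is then a perfect matching of $2,\dots,N$. For even $N$ it is either a perfect matching of all players, or it avoids player 1 and is the disjoint union of a matching and a path with two edges. We refer to this component as \emph{the path}.

\begin{definition}
A \emph{scheme} consists of such a graph $G$ with exactly $m$ edges, a set $J$ of players $v\ne1$ with $1v\notin G$, and a family $T$ of triples of players. Every pair that is neither in $G$ nor of the form $1v$ with $v\in J$ must lie in a triple of $T$. The \emph{price} of the scheme is $j=|J|-1$ if $J$ contains an end of the path, and $j=|J|$ otherwise. Its \emph{saving} is $s=\tau-|T|$.
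\end{definition}

The next proof starts from the degree count used for coverings by triples in~\cite{FH}.

\begin{lemma}\label{bound}
Every scheme satisfies $s-j\rho\le\sigma_N(\rho)$ for all $\rho\ge0$.
\end{lemma}
\begin{proof}
It is enough to find a point $(j',s')$ in the convex hull of $S_N$ with $j'\le j$ and $s'\ge s$. We may assume $s\ge1$. A player who belongs to $d$ of the pairs that $T$ must cover lies in at least $\lceil d/2\rceil$ triples. We have $3\tau=N\lfloor\frac{N-1}2\rfloor+\delta$, where $\delta=2$ if $N\equiv4,5\pmod 6$ and $\delta=0$ otherwise.

\emph{Odd $N$.} A member of $J$ lies in at least $\frac{N-3}2$ triples, and any other player $v\ne1$ in at least $\frac{N-1}2$. Player 1 lies in at least $\frac{N-1}2-\lfloor j/2\rfloor$. Adding these bounds gives
\[
3s\le\delta+j+\lfloor j/2\rfloor,\qquad j\le N-1 .
\]
If $\delta=0$ then $s\le j/2$, which suffices. If $\delta=2$ then $s\le\lceil j/2\rceil$, which suffices unless $(j,s)=(N-2,\frac{N-1}2)$. In that case all the bounds are equalities. Player 1 lies in a triple, and this triple contains some $y\in J$. The $\frac{N-3}2$ triples through $y$ then cover the pair $1y$ and $N-3$ further pairs containing $y$. This is impossible.

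\emph{Even $N$.} A player $v\neq1$ has $d\ge N-3$ and lies in at least $\frac{N-2}2$ triples. The only exception is the center of the path when it belongs to $J$. It has $d=N-4$, and then $j\ge1$. Player 1 has $d\ge N-2-j$. Hence
\[
3s\le\delta+\lfloor j/2\rfloor+\min(j,1),\qquad j\le N-2 .
\]
If $\delta=0$ we get $j\ge6s-2$ and $s\le\lfloor N/6\rfloor$. If $\delta=2$ we get $j\ge\max(1,6s-6)$ and $s\le\frac{N+2}6$. The points $(6s-2,s)$ in the first case, and $(\max(1,6s-6),s)$ in the second, lie in the convex hull of $S_N$.
\end{proof}

We use a classical fact~\cite[Chapter 1]{LR}. For odd $n\ge3$ there is a design $D(n)$ on $n$ points in which every pair lies in exactly one block. All blocks are triples, except that one block has size 5 when $n\equiv5\pmod6$.

\begin{lemma}\label{exist}
Every $(j,s)\in S_N$ is the price and saving of a scheme. For $(0,0)$ we can take $J=\emptyset$.
\end{lemma}
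\begin{proof}
\emph{Odd $N$.} Put $D(N)$ on the players, with player 1 in the large block if there is one. Let $T$ contain its triples, and let $G$ contain $xy$ for every triple $1xy$. For $N\equiv1,3$ this gives $(0,0)$. For $N\equiv5$, let the large block be $1abcd$, add $ab$ and $cd$ to $G$, and use one of three rows:
\begin{center}
\begin{tabular}{|c|l|c|}
\hline
$J$&Triples added to $T$&$(j,s)$\\
\hline
$\emptyset$&$abc,\ 1ad,\ 1bd,\ 1cd$&$(0,0)$\\
$\{c\}$&$abc,\ 1ad,\ 1bd$&$(1,1)$\\
$\{a,b,c,d\}$&$abc,\ abd$&$(4,2)$\\
\hline
\end{tabular}
\end{center}
We may delete any triple $1xy$ of $D(N)$ and put $x,y$ in $J$. This adds $(2,1)$ to $(j,s)$. Deleting all such triples gives the remaining pairs.

\emph{Even $N$, small price.} Put $D(N+1)$ on the players and a point $\infty$. Let $G$ contain $xy$ for every triple $\infty xy$, and let $T$ contain the triples that avoid $\infty$.

For $N\equiv0,2$ this gives $(0,0)$. Let $1v$ be the edge of $G$ at player 1, choose a player $a\ne1,v$, and take the triples $1au$, $vaz$ and $1zw$ of the design. Since no pair lies in two blocks, $\infty,1,v,a,u,z,w$ are distinct. Replace the edge $1v$ by $va$, replace the three triples by $auz$ and $vzw$, and put $J=\{v,a,u,z,w\}$. As $v$ is an end of the path, we obtain $(4,1)$.

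For $N\equiv4$ let the large block be $\{\infty,1,v,a,b\}$. So far $|T|=\tau-2$. Adding the edges $1v,ab$ and the triples $1ab,vab$ gives $(0,0)$. Adding instead the edges $va,ab$ and the triple $1vb$, with $J=\{a\}$, gives $(1,1)$. If $N\ge10$, take triples $vuw$, $1uu'$ and $1ww'$ of the design. The points $u,u',w,w'$ are distinct and lie outside the large block. In the last scheme replace $1vb,\ vuw,\ 1uu',\ 1ww'$ by $bvu,\ u'uw,\ w'wv$, and put $J=\{a,v,b,u,u',w,w'\}$. This gives $(6,2)$.

\emph{Even $N\ge6$, large price.} Put $D(N-1)$ on the players $2,\dots,N$ and start with its triples. We will choose five of these players $v,a,b,x,y$. The graph $G$ consists of $va,ab,xy$ and any perfect matching of the other $N-6$.

For $N\equiv0$ let $vabxy$ be the large block. Add the triples $axy,\ vbx,\ vby$ and put $J=\{2,\dots,N\}$. Then $|T|=N(N-3)/6$, and we obtain $(N-2,\frac N6)$.

For $N\equiv2,4$ let $vab$ and $bxy$ be two triples of the design. Replace them by $vbx$ and $1by$, and let $J$ contain all players except $1,b,y$. The price is $N-4$ and $|T|=(N-1)(N-2)/6$. The saving is $\frac{N-2}6$ or $\frac{N+2}6$ respectively.
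\end{proof}

\subsection{Optimal winning probabilities}
Write $h=\tau-\sigma_N(\rho)$, so that $0\le h\le\tau$, and put
\[
\Phi=\e p^{N-1}+m\e^2p^{N-2}+h\e^3p^{N-3}.
\]

\begin{lemma}\label{upper}
There is an adequate set with $\varphi(A)\le\Phi+O(\e^4)$.
\end{lemma}
\begin{proof}
Take a scheme from Lemma~\ref{exist} with $|T|+j\rho=h$. If $\rho\ge1$, take the one with $J=\emptyset$. Thus $J\ne\emptyset$ implies $r<\e^2$.

Let $A$ contain all configurations whose support is $\{1\}$, an edge of $G$, a triple of $T$, or a set of size at least 4. If $J\ne\emptyset$, add the following:
\begin{itemize}
\item for each $v\in J$, the configurations with support $1v$ in which $v$ has a color $\ge2$;
\item the configurations with support of size 3 in which some color is $\ge2$.
\end{itemize}

We check that $A$ is adequate. Player 1 saves the empty support. A support $\{v\}$ with $v\neq 1$ is saved by a neighbor of $v$ in $G$. A good configuration with support $1v$, $v\in J$, is saved by $v$. Any other good configuration on a pair is saved by the third member of a triple of $T$. For $N\ge4$, a good configuration on a triple is saved by any other player. For $N=3$, the only possible good configuration on a triple is $(1,1,1)$ when $J\neq\emptyset$, and player 1 saves it.

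Suppose that $J$ contains an end $v$ of the path $va,ab$. For one such end, remove from $A$ the configurations with support $va$ in which $v$ has a color $\ge2$. Any third player saves these. Player $b$ still saves the support $\{a\}$. The support $\{v\}$ is saved by $a$ when $v$ has color 1, and by player 1 otherwise. So $A$ remains adequate.

The supports of size 2 contribute $(m\e^2+j\e r)p^{N-2}$ to $\varphi(A)$. Those of size at least 3 contribute $|T|\e^3+O(\e^4)$. Since $j\e r=j\rho\e^3$ and $j\rho\le\tau$, the lemma follows.
\end{proof}

\begin{lemma}\label{lower}
Every adequate set has $\varphi(A)\ge\Phi-O(\e^4)$.
\end{lemma}
\begin{proof}
We may assume that $\e$ is small and $A$ is optimal.

\emph{Supports of size at most one.} By Lemma~\ref{upper} the all zero configuration is good. We may assume that player 1 saves it, so every configuration with support $\{1\}$ is bad.

Suppose that a configuration $x$ with support $\{v\}$, $v\ne1$, is bad, and let $i$ be the color of $v$. Remove $x$ from $A$ and add all configurations with support of size 2 in which $v$ has color $i$. Now player 1 saves $x$, and still saves the all zero configuration. No good configuration with support $\{v\}$ was saved by $v$, and the other neighbors of $x$ are now bad. So the new set is adequate. Its probability is smaller by at least $p_ip^{N-2}(p-(N-1)\e)>0$, a contradiction.

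Hence, for $v\ne1$ and $i\ne0$, the configuration with the single nonzero color $i$ on $v$ is good. Fix a player $f(v,i)\ne v$ who saves it.

\emph{Random colors.} Choose nonzero colors $c=(c_1,\dots,c_N)$ independently, with $\Pr(c_v=i)=p_i/\e$. For a set $S$ of players, let $c_S$ agree with $c$ on $S$ and be 0 elsewhere. Then
\begin{equation}\label{sum}
\varphi(A)=\sum_S\e^{|S|}p^{N-|S|}\Pr(c_S\in A).
\end{equation}
Let $G(c)$ and $T(c)$ be the families of pairs and triples $S$ with $c_S\in A$. Let $J(c)$ be the set of $v\ne1$ such that $c_{1v}$ is good and is saved by $v$.

For each $v\ne1$, the graph $G(c)$ contains the edge $\{v,f(v,c_v)\}$. If a good configuration $c_{uv}$ is saved by $v$, then $c_{\{u\}}$ is bad, so $u=1$ and $v\in J(c)$. If it is saved by a third player, then $uv$ lies in a triple of $T(c)$. Call $c$ \emph{tight} if $G(c)$ has exactly $m$ edges. For tight $c$ we have obtained a scheme, and we write $j(c)$ for its price. Put $j(c)=0$ for other $c$. Let $\pi$ be the probability that $c$ is not tight. We claim that
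\begin{equation}\label{claim}
\pi\ge\frac r\e\,\mathbb E\,j(c).
\end{equation}

\emph{Proof of the claim.} Let $c$ be tight. Say that $v\in J(c)$ \emph{pays} if $f(u,c_u)=v$ for every neighbor $u$ of $v$ in $G(c)$. If $v$ does not pay, some neighbor $u$ has degree 2. Then $u$ is the center of the path, and $v$ is the end different from $f(u,c_u)$. So at least $j(c)$ players pay.

Let $v$ pay, and obtain $c'$ by changing $c_v$ to another nonzero color. Edges not containing $v$ are unaffected. An edge $uv$ stays because $v$ saves $c_{\{u\}}$. The edge $1v$ appears because $v$ saves $c_{1v}$. Thus $c'$ is not tight. The vectors $c'$ obtained from $(c,v)$ have total probability
\[
\Pr(c)\,\frac{\e-p_{c_v}}{p_{c_v}}\ \ge\ \Pr(c)\,\frac r\e .
\]

It remains to show that no $c'$ arises from two different pairs $(c,v)$ and $(d,w)$. If $v=w$, then $c$ and $d$ differ only at $v$. Since $v$ saves $c_{1v}$, the configuration $d_{1v}$ is bad, contrary to $v\in J(d)$. If $v\ne w$, then $c$ agrees with $c'$ on $1w$, so $1w\in G(c)$. Likewise $1v\in G(d)$. Both graphs are therefore perfect matchings. Let $u$ be the partner of $v$ in $G(c)$. Then $u\ne1,w$, so $d_u=c_u$ and $f(u,d_u)=v$. Now both $uv$ and $1v$ lie in $G(d)$, a contradiction. This proves \eqref{claim}.

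\emph{Conclusion.} By \eqref{sum},
\begin{equation}\label{three}
\varphi(A)\ge\e p^{N-1}+(m+\pi)\e^2p^{N-2}+\e^3p^{N-3}\,\mathbb E|T(c)| .
\end{equation}
Comparison with Lemma~\ref{upper} gives $\pi=O(\e)$. For tight $c$, Lemma~\ref{bound} gives $|T(c)|\ge h-\rho j(c)$. Together with \eqref{claim} this yields $\mathbb E|T(c)|\ge(1-\pi)h-\pi/\e$. Substituting in \eqref{three} we find
\[
\varphi(A)\ge\Phi-\pi(1+h)\e^3p^{N-3}=\Phi-O(\e^4).\qedhere
\]
\end{proof}

\begin{theorem}\label{main}
For $N\ge3$ players and any number of colors, the optimal winning probability is
\[
\Psi=1-\e+\Big\lfloor\frac{N-1}2\Big\rfloor\e^2-\Big(\gamma_N-\sigma_N\Big(\frac r{\e^2}\Big)\Big)\e^3+O(\e^4),
\]
where
\[
\gamma_N=\Big\lceil\frac{N(N-1)}6\Big\rceil\quad(N\text{ odd}),\qquad
\gamma_N=\Big\lceil\frac{(N-2)(N-3)}6\Big\rceil\quad(N\text{ even}).
\]
The constant in the error term depends only on $N$.
\end{theorem}
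\begin{proof}
Lemmas~\ref{adequate}, \ref{upper} and~\ref{lower} give $\Psi=1-\Phi+O(\e^4)$. Expanding $p=1-\e$, the coefficient of $\e^2$ in $\Phi$ is $m-(N-1)$. The coefficient of $\e^3$ is $\binom{N-1}2-m(N-2)+h=\gamma_N-\sigma_N(\rho)$.
\end{proof}

\subsection{Strategies}
For small $N$ the theorem reads as follows, up to $O(\e^4)$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|l|}
\hline
$N$&$\Psi$\\
\hline
3&$1-\e+\e^2-\min(1,\ 2\rho)\,\e^3$\\
4&$1-\e+\e^2-\min(1,\ \rho)\,\e^3$\\
5&$1-\e+2\e^2-\min(4,\ 3+\rho,\ 2+4\rho)\,\e^3$\\
6&$1-\e+2\e^2-\min(2,\ 1+4\rho)\,\e^3$\\
7&$1-\e+3\e^2-\min(7,\ 4+6\rho)\,\e^3$\\
\hline
\end{tabular}
\end{center}
The first row agrees with regions A and B of~\cite{TU}. For $\rho=0$ the next two rows agree with~\cite{TU4} and~\cite{TU5}. With two colors a fourth player is of no use~\cite{TU4}. With three colors the fourth player strictly improves the result for each fixed $0<\rho<1$ and all small $\e$.

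For $r\ge\e^2$ the proof of Lemma~\ref{upper} uses $J=\emptyset$. Every good configuration is then saved by a player with color 0. So a team that only ever names the most likely color, as in region A, is optimal up to $O(\e^4)$. Its bad supports form an asymmetric covering code in the sense of~\cite{CEK}. For smaller $r$, the members of $J$ name color 1 when player 1 has the only nonzero hat they see. They accept a loss $j\e r$ in return for a gain $s\e^3$.

\section{Dominant patterns for three colors}
Now there are three colors, with probabilities $p\ge q\ge r>0$. The polynomial $\varphi(A)$ in $p,q,r$ is called the pattern of $A$ in~\cite{TU}. The method of that paper is to find a short list of patterns that dominates all others.

\begin{definition}
$R(N)$ is the least size of a list of adequate sets that contains an optimal set for every distribution $p\ge q\ge r>0$.
\end{definition}

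So $R(3)=3$ by~\cite{TU}. We will show that the exchange found in section 3 comes back at supports of size $k$, near the parabola $r=\e^2/k$, for many $k$.

Fix $n\geq1$ and put $K=4^n$. Let $P$ be the product of the odd primes up to $K+1$, and let $e_0$ be the order of 2 modulo $P$. We take $N=2^e-1$ with $e$ a multiple of $e_0$, so that $P$ divides $N$. In this section $N\to\infty$, and constants may depend on $n$.

\subsection{Hamming codes and Steiner systems}
A Steiner system $S(k,k+1,N)$ is a family of $(k+1)$-subsets of an $N$-set that covers every $k$-subset exactly once. Keevash~\cite{PK} proved that for fixed $k$ and large $N$ it exists whenever $k+1-i$ divides $\binom{N-i}{k-i}$ for $0\le i<k$. Another proof is given in~\cite{GKLO}.

\begin{lemma}\label{steiner}
For our large $N$ and each $k\in\{4,4^2,\dots,K\}$ there is an $S(k,k+1,N)$.
\end{lemma}
\begin{proof}
The number $N-k$ is odd and coprime to $P$, so it is coprime to $k+1-i$. Now use $(N-k)\binom{N-i}{k-i}=(k+1-i)\binom{N-i}{k+1-i}$.
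\end{proof}

We identify binary words with sets of players. Let $H$ be a translate of the Hamming code of length $N$ that contains a set of size 1. Every set is within distance 1 of exactly one member of $H$~\cite{GC}. Let $h_j$ be the number of members of size $j$, and put $g_0=0$ and $g_j=(N-j+1)h_{j-1}$. Then $h_0=0$ and
\begin{equation}\label{perfect}
\binom Nj=h_j+(j+1)h_{j+1}+g_j\qquad(0\le j\le N).
\end{equation}
It follows that $h_j,g_j\le N^{j-1}$ for all $j$. For fixed $j\ge2$ it also follows that
\begin{equation}\label{asym}
jh_j=\binom N{j-1}+O(N^{j-2}),\qquad g_j\sim\frac{N^{j-1}}{(j-1)!}.
\end{equation}

Put $\lambda=N^{-1/(K+2)}$ and $t=\lambda/N$. For a parameter $0<\rho<1$ we use the distribution
\[
p:q:r=1:t:\rho t^2 .
\]
Here $\rho$ is asymptotic to $r/\e^2$. Let $W_A(\rho)=\varphi(A)/p^N$. A configuration with $a$ ones and $b$ twos contributes $t^a(\rho t^2)^b$ to it, so $W_A$ is convex in $\rho$. We compare it with the affine function
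\[
F(\rho)=\sum_jh_jt^j+\rho\sum_jg_jt^{j+1}+\rho t^2(1+t)^N=O(t).
\]
Finally let $\Delta_k=N^{k-1}t^{k+1}=\lambda^{k+1}N^{-2}$. For $k\le K$ we have $t^3\le N^{-3}\le\lambda\Delta_k=o(\Delta_k)$.

\begin{lemma}\label{lp}
Let $k\le K$ and $0<\rho<\frac1{k+1}$ be fixed. Then $W_A(\rho)\ge F(\rho)-o(\Delta_k)$, uniformly over all adequate sets $A$.
\end{lemma}
\begin{proof}
We may assume $W_A(\rho)\le F(\rho)$. In particular the all zero configuration is good. Let $a_j$ count the bad binary configurations with $j$ ones. Choose a saving player for each good binary configuration. Let $b_j$ count those with $j$ ones whose chosen player has color 1. Then
\begin{equation}\label{ineq}
\binom Nj\le a_j+(j+1)a_{j+1}+b_j,\qquad b_j\le(N-j+1)a_{j-1}.
\end{equation}
Changing the color of the chosen player to 2 gives a bad configuration. Different good configurations give different results, because a player cannot save two configurations that differ only in his or her own color. Hence
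\[
W_A(\rho)\ge\sum_j a_jt^j+\rho\sum_j b_jt^{j+1}+\rho\sum_j\Big(\binom Nj-a_j-b_j\Big)t^{j+2}.
\]
We have $\sum a_jt^j\le W_A(\rho)=O(t)$, and $\sum b_jt^j=O(t)$ by \eqref{ineq}. With $\alpha_j=a_j-h_j$ and $\beta_j=b_j-g_j$ we obtain
\begin{equation}\label{diff}
W_A(\rho)-F(\rho)\ge\sum_j\alpha_jt^j+\rho\sum_j\beta_jt^{j+1}-O(t^3).
\end{equation}
Here $\alpha_0=0$, and we set $\alpha_{-1}=\alpha_{N+1}=0$. By \eqref{perfect} and \eqref{ineq},
\begin{equation}\label{two}
\alpha_j+(j+1)\alpha_{j+1}+\beta_j\ge0,\qquad(N-j+1)\alpha_{j-1}-\beta_j\ge0 .
\end{equation}

Starting from $w_N=u_{N+1}=0$, define multipliers downwards by
\[
u_j=\max(0,\ w_j-\rho t^{j+1}),\qquad
w_{j-1}=\frac{t^j-w_j-(N-j)u_{j+1}}j .
\]
By induction, for $0\le j<N$,
\[
0\le u_j\le w_j,\qquad(1-t-Nt^2)\frac{t^{j+1}}{j+1}\le w_j\le\frac{t^{j+1}}{j+1}.
\]
Multiply the two inequalities \eqref{two} by $w_j$ and $u_j$ and sum over $0\le j\le N$. The result is
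\[
\sum_j\alpha_jt^j+\sum_j\min(w_j,\rho t^{j+1})\,\beta_j\ge0 .
\]
For large $N$ we have $w_j\ge\rho t^{j+1}$ whenever $j\le k$. Since $\beta_j\ge-g_j$, the right side of \eqref{diff} is at least
\[
-\rho\sum_{j>k}g_jt^{j+1}-O(t^3)=-O(\lambda\Delta_k).\qedhere
\]
\end{proof}

\begin{lemma}\label{beat}
Fix $0<\rho<1$ and let $W(\rho)=\min_AW_A(\rho)$. Then $W(\rho)\le F(\rho)+O(N^{-3})$. For each $k\in\{4,4^2,\dots,K\}$ we also have
\[
W(\rho)\le F(\rho)+\big(1-k\rho+o(1)\big)\frac{\Delta_k}{k!}.
\]
\end{lemma}
\begin{proof}
Let $L=3K+6$, so that $\lambda^L=N^{-3}$. Let $C$ be a binary code of covering radius at most 1 that contains all sets of size at least $L$. Call a set $y\notin C$ \emph{exposed} if adding one player to $y$ never gives a member of $C$. For each exposed $y$ choose $v\in y$ with $y\setminus\{v\}\in C$.

Let $A$ contain all configurations with support in $C$. For each exposed $y$, add the configurations with support $y$ in which the chosen player has color 2. This set is adequate: a good configuration is saved by the chosen player if its support is exposed, and by a player with color 0 otherwise.

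Let $c_j$ count the members of $C$ of size $j$, and let $z_j$ count the exposed sets of size $j$. Then
\[
W_A(\rho)=\sum_jc_j(t+\rho t^2)^j+\rho t^2\sum_jz_j(t+\rho t^2)^{j-1}.
\]
Both codes below have $c_0=0$, $c_1=1$ and $z_j\le g_j$, and they satisfy $jc_j=\binom N{j-1}+O(N^{j-2})$ for $2\le j<L$. The terms with $j\ge L$ contribute $O(N^{-3})$. Using $(t+\rho t^2)^j=t^j+j\rho t^{j+1}+O(t^{j+2})$ for the other terms, we get
\begin{equation}\label{code}
W_A(\rho)\le\sum_{j<L}c_jt^j+\rho\sum_{j<L}z_jt^{j+1}+\rho t^2(1+t)^N+O(N^{-3}).
\end{equation}

For the first bound, let $C$ consist of $H$ and all sets of size at least $L$.

For the second bound, let $C$ consist of the following sets:
\begin{itemize}
\item the members of $H$ of size at most $k$;
\item the blocks of an $S(k,k+1,N)$, from Lemma~\ref{steiner};
\item for $k+1<j<L$, the members of $H$ of size $j$, and one superset of size $j$ for each $(j-1)$-set contained in none of them;
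\item all sets of size at least $L$.
\end{itemize}
Sets of size less than $k$ are covered as in $H$. No set of size at least $k$ is exposed. By \eqref{perfect} we have $c_{k+1}-h_{k+1}=(h_k+g_k)/(k+1)$, and $c_j-h_j=O(N^{j-2})$ for $k+1<j<L$. So \eqref{code} gives
\[
W_A(\rho)-F(\rho)\le\Big(\frac{h_k+g_k}{k+1}-\rho g_k\Big)t^{k+1}+O(\lambda\Delta_k).
\]
By \eqref{asym}, $h_k\sim N^{k-1}/k!$ and $g_k\sim kN^{k-1}/k!$. The bound follows.
\end{proof}

\subsection{The number of regions}
\begin{theorem}\label{regions}
For every $n$ there is an $e_0$ such that $R(2^e-1)\ge n$ for all sufficiently large multiples $e$ of $e_0$. In particular $R(N)$ is unbounded.
\end{theorem}
\begin{proof}
Consider the $n$ distributions with $\rho=2/k$, where $k=4,4^2,\dots,K$. We show that for large $N$ no adequate set is optimal for two of them.

Suppose that $A$ is optimal at $2/k$ and at $2/k'$, with $k<k'$. Let $E=W_A-F$, a convex function of $\rho$. Lemma~\ref{beat} gives
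\[
E(2/k)\le-(1-o(1))\frac{\Delta_k}{k!},\qquad E(2/k')\le o(\Delta_k).
\]
Put $\rho^*=\frac3{4k}$. Since $2/k'\le\frac1{2k}$, we can write $\rho^*$ as a convex combination of $2/k$ and $2/k'$ in which $2/k$ has weight at least $\frac16$. Therefore
\[
E(\rho^*)\le-\Big(\frac16-o(1)\Big)\frac{\Delta_k}{k!}.
\]
But $\rho^*<\frac1{k+1}$ because $k\ge4$, so Lemma~\ref{lp} gives $E(\rho^*)\ge-o(\Delta_k)$. This is a contradiction for large $N$.
\end{proof}

All distributions in this proof have $p>1-1/N$. So even in this small corner of the parameter space, no table with a fixed number of strategies can give the exact optimum for all $N$.

\begin{thebibliography}{99}
\bibitem{GC} G. Cohen, I. Honkala, S. Litsyn, A. Lobstein, Covering Codes, North-Holland, 1997.
\bibitem{CEK} J. Cooper, R. Ellis, A. Kahng, Asymmetric binary covering codes, J. Combin. Theory Ser. A 100 (2002), 232--249.
\bibitem{TE} T. Ebert, Applications of recursive operators to randomness and complexity, Ph.D. Thesis, University of California, Santa Barbara, 1998.
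\bibitem{EMV} T. Ebert, W. Merkle, H. Vollmer, On the autoreducibility of random sequences, SIAM J. Comput. 32 (2003), 1542--1569.
\bibitem{FH} M. Fort, G. Hedlund, Minimal coverings of pairs by triples, Pacific J. Math. 8 (1958), 709--719.
\bibitem{GKLO} S. Glock, D. K\"uhn, A. Lo, D. Osthus, The existence of designs via iterative absorption, arXiv:1611.06827.
\bibitem{PK} P. Keevash, The existence of designs, arXiv:1401.3665.
\bibitem{HL} H. Lenstra, G. Seroussi, On hats and other covers, arXiv:cs/0509045.
\bibitem{LR} C. Lindner, C. Rodger, Design Theory, 2nd edition, CRC Press, 2009.
\bibitem{TA} U. Tantipongpipat, A combinatorial approach to Ebert's hat game with many colors, Electron. J. Combin. 21(4) (2014), P4.33.
\bibitem{TU} T. van Uem, Ebert's asymmetric three person three color Hat Game, arXiv:1612.00276.
\bibitem{TU4} T. van Uem, Generalized three and four person Hat Game, arXiv:1704.04244.
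\bibitem{TU5} T. van Uem, Asymmetric five person Hat Game, arXiv:2211.09819.
\end{thebibliography}
\end{document}
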